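# From Events to Phases: A Short Proof of Stability for the Interarrival Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The interarrival embedding of Cariou-Kotlarek and Lampos turns an event sequence on $[0,T)$ into a continuous path. Their stability theorem states that the embedding is $5T$-Lipschitz and injective, and that its inverse is $\tfrac12$-Hölder on sequences whose gaps are at least $\delta$. The original proof separates several cases and uses compactness to compare sequences of different lengths. We derive the whole theorem from one identity: when time is measured by the linearly interpolated event count, subtracting the embedded path from the current time is a shift by one. The resulting proof is elementary and treats all event counts together. It also gives more. The forward constant drops to $2T$, and the inverse is Lipschitz with constant $12T/\delta^2$. Separately, we show that the order $T/\delta^2$ is optimal and that the best forward constant is $T/2$.

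## 1 Introduction

A realisation of a Temporal Point Process (TPP) on a bounded window is a finite list of event times [1]. Signature methods [2] are most conveniently applied to continuous paths, so such a list is usually converted into a path first. Cariou-Kotlarek and Lampos [3] do this by interpolating the waiting times between events, and they base a generative model on the resulting map $\Phi$. Their main theorem, *Stability of the Embedding*, says that $\Phi$ is Lipschitz, that a level-set recursion inverts it, and that the inverse is Hölder continuous when events are kept apart.

The proof in [3, Appendix B] passes through sixteen auxiliary statements, ten of which concern the inverse. Much of this work arises because errors are measured in time. At each event, the bound on the timing error is multiplied by $T/\delta$, where $T$ is the horizon and $\delta$ the minimal gap. That recursion requires small perturbations and equal event counts. Large perturbations then need a second argument, and unequal counts need a third, based on compactness.

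We measure errors in *phase*, the linearly interpolated number of events. Phase errors add from one event to the next, and a difference in event counts is just the phase error at the horizon. Our contributions are as follows:

1. We express $\Phi$ through a unit shift of the phase (Section 4.1).
2. We deduce every assertion of the stability theorem, using only two further elementary lemmas and no result of [3]. The same argument raises the exponent of the inverse from $1/2$ to $1$ (Section 4.2).
3. We find the best forward constant and the optimal order of the inverse constants (Section 4.3). The proof of the stability theorem does not depend on this part.

## 2 Related Work

The closest work is [3], which contains the only earlier proof known to us. The embedding, the backshift transform $t-\Phi(\eta)_t$, the observation that this transform sends each event to the previous one, and the level-set recursion all come from that paper. Our forward estimate keeps its split into a vertical and a horizontal error, but replaces its bounded-variation time-warp inequality by an equality of areas. Our inverse estimate also follows the error along the events, but in a different coordinate. The Hölder constant proved in [3] is at least $4(T/\delta)^{\lfloor T/\delta\rfloor}$ and contains an unquantified term. A polynomial constant is sketched there under an extra slope-gap hypothesis, which we do not need. For a broader account of why continuity and injectivity are useful properties of an embedding, see Walker et al. [4].

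The individual tools are classical. Xiao et al. [5] introduced the distance between event sequences used here and identified it with the area between counting paths. Computing such an area along either axis is familiar from optimal transport on the line [6]. Up to a factor $2\pi$, our phase is the linearly interpolated phase of synchronisation theory [7, 8], where closeness in phase has also been related to closeness of event times [9]. Conjugating a map to a unit shift amounts to solving Abel's functional equation [10]. Finally, bounding the value of an affine function by its $L^1$ norm is the simplest inverse estimate of finite element theory [11, Section 5.3]. We prove each of these facts in the form in which we use it.

## 3 Preliminaries

**Counting Paths** [1, 5]. Let $T>0$. Event times $0<t_1<\dots<t_m<T$, with $m\ge0$, define the counting path $\eta_t=\#\{1\le k\le m:t_k\le t\}$ on $[0,T]$. We write $\mathcal N$ for the set of these paths and $\mathcal C$ for $C([0,T],\mathbb R)$. The two spaces carry the metrics

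$$
d_{\mathcal N}(\eta,\xi):=\int_0^T|\eta_t-\xi_t|\,\mathrm dt,\qquad d_1(x,y):=\int_0^T|x(t)-y(t)|\,\mathrm dt .
$$

Padding at both ends lets us index every sequence by the same set.

**Convention 1 (Two-Sided Padding).** For a path with $m$ events, put $t_k:=0$ for $k\le0$ and $t_k:=T$ for $k\ge m+1$. Put $\tau_k:=t_k-t_{k-1}$ for all $k\in\mathbb Z$. Thus $\tau_k>0$ for $1\le k\le m+1$, all other $\tau_k$ vanish, and $\sum_k\tau_k=T$.

**The Interarrival Embedding** [3]. The path $\Phi(\eta)\in\mathcal C$ takes the value $\tau_k$ at the node $t_k$, for $0\le k\le m+1$, and is affine between consecutive nodes. The *backshift transform* of $\eta$ is

$$
f(t):=t-\Phi(\eta)_t,\qquad t\in[0,T].
$$

For $\delta>0$, the *sieve* $\mathcal N_\delta$ consists of the paths with $\tau_1,\dots,\tau_{m+1}\ge\delta$.

## 4 Phase-based Analysis of the Embedding

We first introduce the coordinate in which the backshift transform is a translation (Section 4.1). We then state the stability theorem (Section 4.2) and examine its constants (Section 4.3).

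### 4.1 The Clock and the Phase

**Definition 2 (Clock and Phase).** The *clock* of $\eta$ is the function $a\colon\mathbb R\to[0,T]$ that satisfies $a(k)=t_k$ for $k\in\mathbb Z$ and is affine between consecutive integers. It restricts to an increasing bijection from $[0,m+1]$ onto $[0,T]$. The inverse $A\colon[0,T]\to[0,m+1]$ of this restriction is the *phase* of $\eta$.

The clock has slope $\tau_k$ on $[k-1,k]$, so it is nondecreasing and $T$-Lipschitz. The phase has slopes $1/\tau_1,\dots,1/\tau_{m+1}$, so it is $\delta^{-1}$-Lipschitz when $\eta\in\mathcal N_\delta$.

**Lemma 3 (Shift Identity).** *For every $\eta\in\mathcal N$,*

$$
f(t)=a\bigl(A(t)-1\bigr),\qquad t\in[0,T]. \tag{1}
$$

*In particular,*

$$
A\bigl(f(t)\bigr)=A(t)-1,\qquad t\in[t_1,T]. \tag{2}
$$

*Proof.* Both sides of Eq. 1 equal $t_{k-1}$ at $t_k$, for $0\le k\le m+1$, and both are affine between consecutive nodes. If $t\ge t_1$, then $A(t)-1\in[0,m]$, so applying $A$ gives Eq. 2. ∎

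### 4.2 Theoretical Guarantees

**Theorem 4 (Stability of the Embedding, full proofs in Appendices A and B).** *The map $\Phi\colon(\mathcal N,d_{\mathcal N})\to(\mathcal C,d_1)$ has three properties.*

1. **Lipschitz continuity.** *For all $\eta,\xi\in\mathcal N$,*
$$
d_1\bigl(\Phi(\eta),\Phi(\xi)\bigr)\le 2T\,d_{\mathcal N}(\eta,\xi).
$$
*In particular, $\Phi$ is continuous and Borel measurable* (Appendix B.1).

2. **Bijection.** *$\Phi$ is a bijection onto its image, and its inverse $\Psi$ is computed as follows. Given $x=\Phi(\eta)$, the level-set recursion*
$$
r_0:=0,\qquad r_{k+1}:=\max\{t\in[0,T]:t-x(t)=r_k\}, \tag{3}
$$
*stopped when it reaches $T$, returns $t_1,\dots,t_m,T$* (Appendix B.2).

3. **Stability of the inverse.** *For all $\delta>0$ and $\eta,\xi\in\mathcal N_\delta$,*
$$
d_{\mathcal N}(\eta,\xi)\le\frac{12\,T}{\delta^2}\,d_1\bigl(\Phi(\eta),\Phi(\xi)\bigr) \tag{4}
$$
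*and*
$$
d_{\mathcal N}(\eta,\xi)\le\sqrt{12}\,\Bigl(\frac T\delta\Bigr)^{3/2}d_1\bigl(\Phi(\eta),\Phi(\xi)\bigr)^{1/2}. \tag{5}
$$
*Thus $\Psi$ is both Lipschitz and $\tfrac12$-Hölder on $\Phi(\mathcal N_\delta)$* (Appendix B.3).

The theorem of [3] consists of item 1 with constant $5T$, item 2, and Eq. 5 with a larger constant. The Lipschitz bound in Eq. 4 does not appear there.

Each item is a use of Lemma 3. For item 1, we change the clock and the phase in Eq. 1 one at a time. For item 2, we read the level sets of $f$ from Eq. 1. For item 3, we evaluate the phase of one sequence at the events of the other. By Eq. 2, it advances by one at each such event, up to an error controlled by the difference of the embeddings, and these errors telescope.

### 4.3 Sharpness of the Constants

The constant $2T$ is the one with the shortest proof. Retaining the actual slopes of the clocks in that proof gives the best constant. For the inverse, a single pair of regular grids shows that both bounds have the right order.

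**Proposition 5 (Sharpness, full proof in Appendix C).**

1. *The smallest Lipschitz constant of $\Phi$ on $\mathcal N$ is $T/2$.*
2. *If $\delta\le T/2$, any constant valid in Eq. 4 is at least $T/(16\delta^2)$, and any constant valid in Eq. 5 is at least $(T/\delta)^{3/2}/12$.*

For $\delta>T/2$ the sieve has at most one element, so item 2 covers every nontrivial case.

## 5 Conclusion

In the phase coordinate, the backshift transform is a unit shift. This gives the forward bound and the inversion formula almost at once, and it reduces the stability of the inverse to a telescoping sum. It also shows that the interarrival embedding is bi-Lipschitz on every sieve, with explicit constants of optimal order. Appendix D records what the argument leaves out.

## References

[1] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Volume I. Springer, second edition, 2003.

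[2] T. Lyons, M. Caruana, and T. Lévy. *Differential Equations Driven by Rough Paths*. Lecture Notes in Mathematics 1908, Springer, 2007.

[3] N. Cariou-Kotlarek and V. Lampos. From jumps to signatures: A generative method for temporal point processes. arXiv:2607.06652, 2026.

[4] B. Walker, A. Bloch, L. Yang, S. Morley, and T. Lyons. Faithful embeddings of irregular and asynchronous data for online Log-NCDEs. arXiv:2605.30213, 2026.

[5] S. Xiao, M. Farajtabar, X. Ye, J. Yan, L. Song, and H. Zha. Wasserstein learning of deep generative point process models. arXiv:1705.08051, 2017.

[6] S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18:784–786, 1974.

[7] A. Pikovsky, M. Rosenblum, G. Osipov, and J. Kurths. Phase synchronization of chaotic oscillators by external driving. *Physica D*, 104:219–238, 1997.

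[8] J. A. Freund, L. Schimansky-Geier, and P. Hänggi. Frequency and phase synchronization in stochastic systems. arXiv:cond-mat/0206450, 2002.

[9] M. S. Baptista, T. Pereira, and J. Kurths. Upper bounds in phase synchronous weak coherent chaotic attractors. *Physica D*, 216:260–268, 2006.

[10] M. Kuczma, B. Choczewski, and R. Ger. *Iterative Functional Equations*. Cambridge University Press, 1990.

[11] C. Clason. Introduction to finite element methods. arXiv:1709.08618, 2017.

# Appendix

Throughout, $\eta$ has $m$ events, padded times $t_k$, clock $a$, phase $A$, and backshift transform $f$. The corresponding objects for $\xi$ are $n$, $s_k$, $b$, $B$, and $g$. No relation between $m$ and $n$ is assumed, and either may be zero. We abbreviate

$$
d:=d_{\mathcal N}(\eta,\xi),\qquad D:=d_1\bigl(\Phi(\eta),\Phi(\xi)\bigr)=\int_0^T|f-g|\,\mathrm dt .
$$

## A Areas between Monotone Paths

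**Lemma S1 (Area Identities).** *For all $\eta,\xi\in\mathcal N$,*

$$
d=\sum_{k\ge1}|t_k-s_k|\qquad\text{and}\qquad\int_0^T|A-B|\,\mathrm dt=\int_{\mathbb R}|a-b|\,\mathrm du .
$$

*Proof.* Let $0<t<T$. For an integer $k\ge1$, we have $k\le\eta_t$ exactly when $t_k\le t$. For a real $u$, we have $u\le A(t)$ exactly when $a(u)\le t$. The same holds for $\xi$, so

$$
|\eta_t-\xi_t|=\sum_{k\ge1}\bigl|\mathbf 1_{\{t_k\le t\}}-\mathbf 1_{\{s_k\le t\}}\bigr|,\qquad
|A(t)-B(t)|=\int_{\mathbb R}\bigl|\mathbf 1_{\{a(u)\le t\}}-\mathbf 1_{\{b(u)\le t\}}\bigr|\,\mathrm du .
$$

Now integrate in $t$, using Tonelli's theorem and the identity $\int_0^T|\mathbf 1_{\{p\le t\}}-\mathbf 1_{\{q\le t\}}|\,\mathrm dt=|p-q|$ for $p,q\in[0,T]$. ∎

## B Proofs of Theorem 4

### B.1 $\Phi$ is Lipschitz

*Proof of item 1.* Let $\Lambda(u):=\max(1-|u|,0)$ be the hat function, which has height $1$ and area $1$. Since both clocks are affine between integers,

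$$
a(u)-b(u)=\sum_{k\ge1}(t_k-s_k)\,\Lambda(u-k). \tag{S1}
$$

Lemma S1 therefore gives $\sup|a-b|\le d$ and $\int_0^T|A-B|=\int_{\mathbb R}|a-b|\le d$. By Eq. 1,

$$
|f(t)-g(t)|\le\bigl|(a-b)(A(t)-1)\bigr|+\bigl|b(A(t)-1)-b(B(t)-1)\bigr|. \tag{S2}
$$

As $b$ is $T$-Lipschitz, the right-hand side is at most $d+T|A(t)-B(t)|$. Integrating over $[0,T]$ gives $D\le 2Td$. ∎

### B.2 $\Phi$ is a Bijection

*Proof of item 2.* The clock vanishes exactly on $(-\infty,0]$, and for $1\le k\le m$ it takes the value $t_k$ only at $k$. Hence, by Eq. 1,

$$
\{f=0\}=[0,t_1],\qquad\{f=t_k\}=\{t_{k+1}\}\quad(1\le k\le m).
$$

By induction, Eq. 3 gives $r_k=t_k$ for $0\le k\le m+1$, and it first reaches $T$ at $k=m+1$. Thus $\Phi(\eta)$ determines $\eta$. ∎

In [3], the recursion is written with a supremum over $t\in(r_k,T)$, and it stops when the level set is empty or has supremum $T$. The level sets displayed above show that this form also returns exactly $t_1,\dots,t_m$.

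### B.3 $\Psi$ is Lipschitz on Each Sieve $\Phi(\mathcal N_\delta)$

**Lemma S2 (Sampling Bound).** *For all $\eta,\xi\in\mathcal N_\delta$,*

$$
\sum_{k=1}^{n+1}|f(s_k)-g(s_k)|\le\frac{6D}{\delta}.
$$

*Proof.* Every affine function $p$ satisfies

$$
\ell\,p(0)=3\int_0^{\ell/2}p-\int_{\ell/2}^{\ell}p\qquad(\ell>0),
$$

as one checks on $p(u)=1$ and $p(u)=u$. So at either endpoint of an interval $I$ of length $\ell$, we have $|p|\le(3/\ell)\int_I|p|$.

For $1\le k\le n$, the open interval $(s_k-\delta/2,\,s_k+\delta/2)\subset[0,T]$ contains at most one node of $\eta$ and no node of $\xi$ other than $s_k$. Hence $f-g$ is affine on at least one of its two halves. Call that half $I_k$. The function $f-g$ is also affine on $I_{n+1}:=(T-\delta/2,\,T)$, which contains no node of either path. Each $I_k$ has length $\delta/2$ and has $s_k$ as an endpoint, so

$$
|f(s_k)-g(s_k)|\le\frac6\delta\int_{I_k}|f-g|\,\mathrm dt,\qquad 1\le k\le n+1 .
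$$

The intervals $I_k$ are disjoint because $s_1,\dots,s_{n+1}$ are at least $\delta$ apart. Summing proves the claim. ∎

*Proof of item 3.* By symmetry, assume $t_1\le s_1$. Put $E:=6D/\delta^2$.

*Step 1: Phase errors add.* Let $1\le k\le n+1$. Since $s_k\ge t_1$, Eq. 2 gives $A(f(s_k))=A(s_k)-1$. Also $g(s_k)=s_{k-1}$, and $A$ is $\delta^{-1}$-Lipschitz. Therefore

$$
\bigl|A(s_k)-A(s_{k-1})-1\bigr|=\bigl|A(f(s_k))-A(g(s_k))\bigr|\le\frac{|f(s_k)-g(s_k)|}{\delta}.
$$

Telescoping from $A(s_0)=0$ and applying Lemma S2, we obtain

$$
|A(s_k)-k|\le E,\qquad 1\le k\le n+1. \tag{S3}
$$

*Step 2: From phase back to time.* Applying the nondecreasing function $a$ to Eq. S3 gives

$$
a(k-E)\le s_k\le a(k+E)
$$

for $1\le k\le n+1$. These inequalities persist for $k>n+1$, because then

$$
a(k-E)\le T=s_k=s_{n+1}\le a(n+1+E)\le a(k+E).
$$

The point $t_k=a(k)$ lies between the same two bounds. By Lemma S1,

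$$
d\le\sum_{k\ge1}\bigl(a(k+E)-a(k-E)\bigr)=\int_{-E}^{E}\sum_{k\ge1}a'(k+v)\,\mathrm dv\le 2ET .
$$

The last inequality holds because, for non-integer $v$, the slopes $a'(k+v)$ are gaps $\tau_j$ with distinct indices, and $\sum_j\tau_j=T$. Since $2ET=12TD/\delta^2$, this is Eq. 4.

*Step 3: The Hölder form.* Both counting paths take values in $[0,T/\delta]$, so $d\le T^2/\delta$. Multiplying this bound by Eq. 4 gives $d^2\le12(T/\delta)^3D$, which is Eq. 5. ∎

This completes the proof of Theorem 4.

## C Proof of Proposition 5

### C.1 The Forward Constant

*Proof of item 1.* We integrate the two terms of Eq. S2 exactly. By the substitution $t=a(u+1)$, the first has integral $\int_{\mathbb R}|a(u)-b(u)|\,a'(u+1)\,\mathrm du$. The second is the integral of $b'(u-1)$ over the interval between $A(t)$ and $B(t)$. As in Lemma S1, for $0<t<T$ it equals

$$
\int_{\mathbb R}\bigl|\mathbf 1_{\{a(u)\le t\}}-\mathbf 1_{\{b(u)\le t\}}\bigr|\,b'(u-1)\,\mathrm du ,
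$$

so its integral in $t$ is $\int_{\mathbb R}|a(u)-b(u)|\,b'(u-1)\,\mathrm du$. Each half of a hat has area $1/2$, and Eq. S1 gives

$$
\begin{aligned}
D&\le\sum_{k\ge1}|t_k-s_k|\int_{\mathbb R}\Lambda(u-k)\bigl(a'(u+1)+b'(u-1)\bigr)\,\mathrm du\\
&=\frac12\sum_{k\ge1}|t_k-s_k|\,\bigl(t_{k+2}-t_k+s_k-s_{k-2}\bigr).
\end{aligned}
$$

If $\eta\le\xi$ pointwise, then $s_k\le t_k$ for every $k$. Each bracket is then at most $t_{k+2}-s_{k-2}\le T$, so $D\le Td/2$.

For a general pair, let $\zeta:=\max(\eta,\xi)$. This path starts at zero, is nondecreasing, right-continuous and integer-valued, has only unit jumps, and does not jump at $T$. Hence $\zeta\in\mathcal N$. Moreover, $d_{\mathcal N}(\eta,\zeta)+d_{\mathcal N}(\xi,\zeta)=d$. Applying the ordered case to $\eta\le\zeta$ and $\xi\le\zeta$, and then the triangle inequality, gives $D\le Td/2$.

For the lower bound, let $\eta$ have no events and let $\xi$ have a single event at $s$. Then $d=T-s$ and $f\equiv0$, while $g$ vanishes on $[0,s]$ and rises linearly to $g(T)=s$. Thus $D=s(T-s)/2$, and $D/d=s/2\to T/2$ as $s\uparrow T$. ∎

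### C.2 The Inverse Constants

*Proof of item 2.* Put $q:=\lfloor T/(2\delta)\rfloor\ge1$ and $w:=T/(2q)$, so that $\delta\le w\le2\delta$. Let $\eta$ have $2q$ gaps of length $w$, and let $\xi$ have $q$ gaps of length $2w$. Both paths lie in $\mathcal N_\delta$, and $\eta\ge\xi$. Therefore

$$
d=\frac{(2q-1)T}{2}-\frac{(q-1)T}{2}=\frac{T^2}{4w}.
$$

Their embeddings are $\min(t,w)$ and $\min(t,2w)$, so $0<D\le wT$. It follows that

$$
\frac dD\ge\frac{T}{4w^2}\ge\frac{T}{16\delta^2},\qquad
\frac{d}{\sqrt D}\ge\frac14\Bigl(\frac Tw\Bigr)^{3/2}\ge\frac1{12}\Bigl(\frac T\delta\Bigr)^{3/2}.
$$

These are the two claimed bounds. ∎

## D Limitations

The inverse bounds are sharp only up to absolute factors, and we have not optimised the number $12$. They require separated events. Some such restriction is unavoidable, since $\Psi$ is discontinuous on the full image $\Phi(\mathcal N)$ [3, Appendix B.3]. Finally, our results concern the embedding itself. They do not quantify how much information is lost when its signature is truncated.
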